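# Growth-optimal e-statistics for every group: boundaries, rates and a Stein phenomenon

Claude

*Autonomous unpublished manuscript*

**Abstract.** For testing one group model against another, the likelihood ratio of a maximal invariant is known to be growth-rate optimal in the worst case (GROW) if the group is amenable. We solve the GROW problem for every second countable locally compact group. The optimal growth rate is the smallest Kullback–Leibler divergence between two reduced models indexed by priors on the Furstenberg boundary, and a minimizing pair yields a GROW e-statistic. We also bound the gain from restricting the nuisance parameter to any given set. The bound is a Dirichlet eigenvalue, and it is sharp up to an absolute constant. Finally, for finitely generated groups and connected Lie groups, the invariant likelihood ratio is the only GROW e-statistic in all models with a second moment if and only if the group has at most quadratic growth. For a test of normality in a one-way layout, it is the only one with one or two unknown means. With three or more it can be improved at every parameter value.

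## 1. Introduction

We consider the testing problem
$$\mathcal H_0: X\sim P_g,\ g\in G\qquad\text{vs.}\qquad \mathcal H_1: X\sim Q_g,\ g\in G,$$
where a group $G$ acts on the data and $P_g,Q_g$ are the images under $g$ of two fixed distributions $P,Q$. The group element is a nuisance parameter, such as the scale in the t-test or a square root of the covariance matrix in Hotelling's problem.

A maximal invariant $M$ has a single distribution under each hypothesis. Its likelihood ratio $T^M$ is an e-statistic, with expected logarithm $V_M:=\mathrm{KL}(Q^M,P^M)$ under every alternative. Pérez-Ortiz, Lardy, de Heide and Grünwald (2024, Theorem 2; PLHG from now on) proved that if $G$ is amenable and a moment condition holds, then
$$V:=\inf_{\Pi_0,\Pi_1}\mathrm{KL}(\Pi_1Q,\Pi_0P)=V_M. \tag{1}$$
Here $\Pi_1Q$ and $\Pi_0P$ are the mixtures under priors on $G$. It follows that $T^M$ is growth-rate optimal in the worst case (GROW).

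Three questions remain. What are $V$ and the optimal e-statistic if $G$ is not amenable? How quickly do priors of bounded support approach the infimum? And when $T^M$ is GROW, can another e-statistic still beat it at every $g$?

Our main result answers the first question for all second countable locally compact groups. We adjoin to the data a random point of a compact space $B$ on which $G$ acts, and only then reduce by invariance. For a suitable $B$, which depends on the group alone, $V$ is the smallest divergence between the reduced models. The Furstenberg boundary is always suitable. For amenable groups a single point is suitable, and this case is (1).

The other two questions are governed by a random walk on $G$. Its Dirichlet eigenvalues bound the error in (1), and its recurrence makes $T^M$ the only GROW e-statistic. Without recurrence, uniqueness fails already for $G=\mathbb R^3$.

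Section 2 gives the setting and reviews earlier work. Section 3 states the main results, and Section 4 applies them to scale and location problems. Section 5 discusses their limits, and Section 6 contains the proofs.

## 2. Preparation for the Main Results

We first fix notation, then describe the models, a running example and the optimality criteria.

### 2.1 Notation

For a statistic $S$, we write $P^S$ for its distribution under $P$. For a finite measure $\Pi$ on $G$, we put $\Pi P=\int P_g\,d\Pi(g)$. The left and right Haar measures $\lambda$ and $\rho$ are related by $\rho(A)=\lambda(A^{-1})$. The unit of $G$ is $1$.

Let $\psi(a,b)=a\ln(a/b)-a+b$, with $\psi(0,b)=b$, and $\psi(a,0)=\infty$ for $a>0$. This function is convex, lower semicontinuous and nonnegative, and it vanishes only when $a=b$. Probability measures $A,C$ with densities $a,c$ satisfy $\mathrm{KL}(A,C)=\int\psi(a,c)$ and
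$$\mathrm{KL}(A,C)=\sup_{w\text{ bounded}}\big\{\mathbf E_A[w]-\mathbf E_C[e^w-1]\big\}. \tag{2}$$
We use the information processing inequality in its general form: for convex $\chi$ and $A\ll C$, the integral $\int\chi(dA/dC)\,dC$ does not increase when one Markov kernel is applied to both measures.

### 2.2 Group invariance

The following assumption is in force in all our theorems. Here $X$ denotes the whole sample.

**Assumption 1.** The group $G$ is locally compact, Hausdorff and second countable. The data $X=(H,M)$ take values in $G\times\mathcal M$, with $\mathcal M$ standard Borel, and $g(h,m)=(gh,m)$. Both $P$ and $Q$ have densities with respect to $\lambda\otimes\beta$ for some probability measure $\beta$ on $\mathcal M$. Finally, $\mathrm{KL}(Q,P)<\infty$.

The hypotheses of PLHG imply Assumption 1. The product form is the first step of their proof and rests on Bondar (1976). Their moment condition implies that the divergence is finite.

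Let $T^M=dQ^M/dP^M$. The distribution $\tilde P=T^M\cdot P$ gives $M$ its law under $Q$, and gives $H$ its conditional law under $P$. If $M$ has laws $Q^M$ and $P^M$ under $A$ and $C$, the chain rule reads
$$\mathrm{KL}(A,C)=V_M+\mathrm{KL}(A,T^M\cdot C). \tag{3}$$

**Example 1 (a directed edge).** Let $\gamma$ be a symmetric probability measure on $G$. View $(h,s)\in G\times G$ as an edge directed from $h$ to $hs$. Given the unknown vertex $g$, draw $s\sim\gamma$. Report the edge $(g,s)$ with probability $p$, and otherwise its reverse $(gs,s^{-1})$. We test $p=1/2$ against $p=3/4$.

The label $M$ has law $\gamma$ under both hypotheses, so $T^M=1$ and $V_M=0$. At $g=1$ and given $M=s$, we have $H=1$ with probability $p$ and $H=s^{-1}$ otherwise. Assumption 1 holds if $G$ is countable.

### 2.3 Averaging spaces

Let $\mathcal U$ be the Banach space of bounded functions $F$ on $G$ with $\sup_u|F(ku)-F(u)|\to0$ as $k\to1$. A *mean* is a positive linear functional with value one at the constant function $1$.

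Let $G$ act continuously on a compact Hausdorff space $B$. We call $B$ an *averaging space* if there is a sequence of positive linear maps $\Phi_i:\mathcal U\to C(B)$, with $\Phi_i[1]=1$, such that
$$\Phi_i[F(g\,\cdot)](b)-\Phi_i[F](gb)\to0\qquad\text{for all }F\in\mathcal U,\ g\in G,\ b\in B. \tag{4}$$
This definition covers three standard constructions.

1. *The Furstenberg boundary.* Every $G$ has a compact $G$-space $\partial G$ that maps continuously and equivariantly into each nonempty compact convex set, in a locally convex space, on which $G$ acts continuously and affinely (Furstenberg, 1973; Glasner, 1976, Chapter III). Apply this to the set of means on $\mathcal U$ to get a map $b\mapsto\mu_b$. Then $\Phi_i[F](b)=\mu_b(F)$ satisfies (4). Hence **every group has an averaging space**.

2. *Compact quotients.* Suppose that $G_0$ is a closed amenable subgroup and $G/G_0$ is compact. Define $\Phi_i[F](uG_0)$ by applying a left-invariant mean on $C_b(G_0)$ to $k\mapsto F(uk)$. This shows that $G/G_0$ is an averaging space. We obtain a point if $G$ is amenable, and the manifold of complete flags if $G=\mathrm{GL}(d)$.

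3. *Infinite words.* For a free group on finitely many generators, let $B$ consist of the infinite reduced words $b=b_1b_2\cdots$. Put $\Phi_i[F](b)=i^{-1}\sum_{j\le i}F(b_1\cdots b_j)$. The elements $gb_1\cdots b_j$ are eventually the successive prefixes of $gb$, so (4) holds. This is the basic example of an amenable action (see Anantharaman-Delaroche, 2002).

We give $B$ the $\sigma$-algebra generated by $C(B)$. Its probability measures then form a weak-\* compact set.

### 2.4 Optimality criteria for e-statistics

An *e-statistic* is a real statistic $T\ge0$ with $\mathbf E_{P_g}[T]\le1$ for all $g$. It is *GROW* if it maximizes $\inf_g\mathbf E_{Q_g}[\ln T]$ (Grünwald, de Heide and Koolen, 2024). These expectations are well defined, because (2) and truncation give
$$\mathbf E_{Q_g}[\ln^+T]\le \mathrm{KL}(Q,P)+1. \tag{5}$$

For a nonempty Borel set $\Omega\subseteq G$, let $V(\Omega)$ be the infimum in (1) over priors on $\Omega$. Then $V(\Omega)\ge V_M$ by (3). Applying (2) to mixtures gives, for every e-statistic,
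$$\inf_{g\in\Omega}\mathbf E_{Q_g}[\ln T]\le V(\Omega). \tag{6}$$

The *relative* GROW criterion first subtracts $\sup_{T'}\mathbf E_{Q_g}[\ln T']$, where $T'$ ranges over e-statistics. Since $G$ permutes the e-statistics, this term is constant in $g$, and the two criteria agree (compare PLHG, Theorem 4). Our results on GROW therefore apply to both.

### 2.5 Previous and related work

The closest earlier result is (1). Passing to an amenable subgroup goes back to Stein and to Giri, Kiefer and Stein (1963). PLHG (Section 5.1) discuss this device for Hotelling's problem and ask what holds without amenability. Lindon (2026, Appendix E.1) uses the triangular subgroup to show that optimality of the fully invariant Bayes factor does not carry over to the multivariate linear model. Our main theorem needs no amenable subgroup.

Ram, Larsson, Ruf and Ramdas (2026) prove a duality for arbitrary hypotheses. It expresses the optimal growth of bounded e-statistics as a minimum over finitely additive measures on the sample space. For group models we obtain a minimum over ordinary priors on one compact space, allow unbounded e-statistics, and construct an optimizer. The idea of comparing entropy minimization on a group with that on a boundary or an amenable action appears, for Furstenberg entropy, in Sayag and Shalom (2022) and Sayag (2023).

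The link between admissibility and recurrence is due to Brown (1971) and Eaton (1992). From Eaton we take the idea of bounding a Bayes regret by the Dirichlet form of the square root of a prior density. Our uniqueness proof uses the method of Blyth (1951). With power as the criterion, Lehmann and Stein (1953) proved admissibility of best invariant tests for one translation parameter. Portnoy and Stein (1971) showed that this can fail in dimension three or more. Our construction in Section 4.2 is modelled on the shrinkage of James and Stein (1961).

## 3. Main Results

Section 3.1 determines the optimal growth rate and an optimal e-statistic. Section 3.2 makes (1) quantitative, and Section 3.3 treats uniqueness.

### 3.1 GROW for an arbitrary group

To see how a compact $G$-space $B$ enters, let $\xi\sim\nu$ be a random point of $B$, independent of the data. The statistic
$$W=(M,H^{-1}\xi)$$
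is a maximal invariant of the pair $(X,\xi)$. Write $Q^\nu$ and $P^\nu$ for its laws when $X\sim Q$ and $X\sim P$.

Fix $b_0\in B$. Under $\Pi_1Q$, the statistic $(M,H^{-1}b_0)$ has law $Q^{\nu_1}$, where $\nu_1$ is the law of $g^{-1}b_0$ for $g\sim\Pi_1$. The same holds under the null. Information processing therefore gives
$$V\ge\inf_{\nu_0,\nu_1}\mathrm{KL}(Q^{\nu_1},P^{\nu_0})\ge V_M. \tag{7}$$
Our main theorem says that nothing is lost in the first inequality if $B$ is an averaging space.

**Theorem 1.** *Let $B$ be any averaging space of $G$, for instance its Furstenberg boundary. Then*
$$\sup_{T\text{ e-stat.}}\ \inf_{g\in G}\mathbf E_{Q_g}[\ln T]\;=\;\inf_{\Pi_0,\Pi_1}\mathrm{KL}(\Pi_1Q,\Pi_0P)\;=\;\min_{\nu_0,\nu_1}\mathrm{KL}(Q^{\nu_1},P^{\nu_0}).$$
*The minimum is over pairs of probability measures on $B$, and it is attained.*

**Corollary 2.** *Let $B$ be an averaging space.*

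*(a) Suppose, as PLHG do, that all $P_g$ and $Q_g$ have the same null sets. Let $(\nu_0,\nu_1)$ attain the minimum and put $r=dQ^{\nu_1}/dP^{\nu_0}$. Then*
$$T^*=\int_B r(M,H^{-1}b)\,d\nu_1(b)$$
*is a GROW e-statistic.*

*(b) The statistic $T^M$ is GROW if and only if $Q^{\nu_1}=T^M\cdot P^{\nu_0}$ for some $\nu_0,\nu_1$.*

Part (b) is a criterion for each individual testing problem. It asks for two priors on $B$ that give $H^{-1}\xi$ the same conditional law given $M$ under both hypotheses.

**Example 1 (continued).** Let $G$ be free on $k$ generators, and let $\gamma$ be uniform on the generators and their inverses. Take for $B$ the infinite reduced words. Given $M=s$, the word $H^{-1}\xi$ has law $p\nu+(1-p)s\nu$.

Consider the event that this word does not begin with the letter $M$. The word $s\xi$ fails to begin with $s$ exactly when $\xi$ begins with $s^{-1}$. So for every $\nu$ the event has probability $p(2k-1)/(2k)+(1-p)/(2k)$. This is $1/2$ under the null and $\theta=(3k-1)/(4k)$ under the alternative.

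For the uniform measure $\nu$, the density $d(s\nu)/d\nu$ equals $2k-1$ on words beginning with $s$ and $1/(2k-1)$ elsewhere. The event is then sufficient, and Theorem 1 gives
$$V=\theta\ln(2\theta)+(1-\theta)\ln(2-2\theta).$$
To attain this value, fix an end of the Cayley tree. Pay $2\theta$ if the observed edge points away from it, and $2-2\theta$ otherwise.

### 3.2 Rates for a restricted nuisance parameter

Let $L(h,m)=q(h\mid m)/p(h\mid m)$ be the ratio of the conditional densities of $H$. Draw $(H,M)\sim Q$ and, conditionally independently, $H'\sim p(\cdot\mid M)$. Define a measure on $G$ by
$$\sigma(A)=\mathbf E\big[(1+\ln^+L(H,M))\,\mathbb 1\{HH'^{-1}\in A\}\big].$$
It is finite because $\mathrm{KL}(Q,P)<\infty$. Its Dirichlet form, and the bottom of the spectrum on $\Omega$, are
$$\mathcal E(\varphi)=\iint(\varphi(g)-\varphi(gs))^2\,d\rho(g)\,d\sigma(s),$$
$$\Lambda(\Omega)=\inf\Big\{\mathcal E(\varphi):\ \varphi\ge0,\ \varphi=0\text{ off }\Omega,\ \int\varphi^2d\rho=1\Big\}.$$

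**Theorem 3.** *For every Borel set $\Omega$ of positive Haar measure,*
$$0\le V(\Omega)-V_M\le 9\,\Lambda(\Omega).$$

Suppose that $G$ is generated by a compact symmetric neighbourhood of $1$. Let $|g|$ be the corresponding word length and $\Omega_R=\{|g|\le R\}$. The function $\varphi(g)=(R-|g|)^+$ has energy at most $2\rho(\Omega_R)\int|s|^2d\sigma$ and squared norm at least $R^2\rho(\Omega_{R/2})/4$. Hence, for $R\ge2$,
$$V(\Omega_R)-V_M\le\frac{72}{R^2}\,\frac{\rho(\Omega_R)}{\rho(\Omega_{R/2})}\int|s|^2\,d\sigma(s). \tag{8}$$

Only the constant in Theorem 3 can be improved in general.

**Proposition 4.** *In Example 1, for every countable $G$, every symmetric $\gamma$ and every nonempty $\Omega$, we have $V(\Omega)-V_M\ge\Lambda(\Omega)/32$.*

### 3.3 Uniqueness

Call $\sigma$ *recurrent* if there are $\varphi_j\in L^2(\rho)$ with $0\le\varphi_j\le1$, $\varphi_j\to1$ pointwise and $\mathcal E(\varphi_j)\to0$. This is the usual energy criterion for recurrence of the associated symmetric random walk.

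**Theorem 5.** *Let $\sigma$ be recurrent. If an e-statistic $T$ satisfies $\mathbf E_{Q_g}[\ln T]\ge V_M$ for all $g$, then $T=T^M$ almost surely under every $Q_g$. Thus $T^M$ is GROW, and it is the only GROW e-statistic.*

**Corollary 6.** *Let $G$ be a finitely generated discrete group or a connected Lie group. The following are equivalent.*

*(a) The group has at most quadratic growth: $\rho(\Omega_R)=O(R^2)$.*

*(b) In every model satisfying Assumption 1 and $\int|s|^2d\sigma<\infty$, the statistic $T^M$ is the unique GROW e-statistic.*

*If (a) fails, some such model has an e-statistic $T$ with $\mathbf E_{Q_g}[\ln T]>V_M$ for every $g$.*

## 4. Testing under scale and location invariance

Both groups in this section are amenable, so (1) holds for both. They differ with respect to uniqueness.

### 4.1 The t-test

Let $X_1,\dots,X_n$ be i.i.d. normal with standard deviation $g$ and mean $\delta g$. We test $\delta=\delta_0$ against $\delta=\delta_1$. Take $H=\|X\|$ and $M=X/\|X\|$.

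At $g=1$, the conditional Lebesgue density of $H$ is proportional to $h^{n-1}\exp(-h^2/2+\delta h\sum_iM_i)$, and $|\sum_iM_i|\le\sqrt n$. It follows that $|\ln L|\le C(1+H)$ and $\int(\ln s)^2d\sigma(s)<\infty$.

The group is isomorphic to $\mathbb R$. By Corollary 6, the invariant likelihood ratio is the only GROW e-statistic. By (8), knowing that $e^{-R}\le g\le e^R$ raises the optimal growth rate by $O(R^{-2})$.

### 4.2 Three or more location parameters

For translation groups, failure of uniqueness can be read off from the model.

**Theorem 7.** *Let $G=\mathbb R^d$, and suppose that $H$ has a finite second moment under $Q$ and under $\tilde P$. Put*
$$D=\mathbf E_Q[H\mid M]-\mathbf E_P[H\mid M].$$
*If the covariance matrix of $D$ under $Q$ has rank at least three, then there are an e-statistic $T$ and a constant $c>0$ such that*
$$\mathbf E_{Q_g}[\ln T]\ge V_M+\frac{c}{1+\|g\|^2}\qquad\text{for all }g\in\mathbb R^d.$$

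The statistic is given explicitly in (12).

**Example 2 (testing normality in a one-way layout).** Let $X_{ij}=g_i+\varepsilon_{ij}$ for $i\le d$ and $j\le n$, with $n\ge3$ and i.i.d. errors. Under the null the errors are standard normal. Under the alternative they have a fixed non-normal bounded density with a finite fourth moment. Let $H$ be the vector of the $d$ sample means and $M$ the array of residuals.

We have $\ln(dQ/dP)\le C+\|X\|^2/2$, so Assumption 1 holds. Also $\ln L=\ln(dQ/dP)-\ln T^M$ and $Q\{T^M\le e^{-t}\}\le e^{-t}$, so $\ln^+L$ is square integrable under $Q$. Under $P$ and $\tilde P$, the vector $H$ is centred normal and independent of $M$. Cauchy–Schwarz now gives $\int\|s\|^2d\sigma<\infty$.

The coordinates of $D=\mathbf E_Q[H\mid M]$ are i.i.d. Kagan, Linnik and Rao (1965) proved that, for $n\ge3$ integrable i.i.d. variables, the conditional expectation of the sample mean given the residuals is constant only in the normal case. The covariance matrix of $D$ therefore has rank $d$.

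Consequently, for every such alternative, **$T^M$ is the only GROW e-statistic if $d\le2$, and it is strictly beaten at every $g$ if $d\ge3$.**

## 5. Discussion and Future Work

### 5.1 Amenability does not imply uniqueness

PLHG (Section 5.2 and Appendix B) treat the GROW e-statistic as essentially unique. Example 2 with logistic errors and $d=3$ satisfies all their assumptions and has more than one GROW e-statistic. Uniqueness among all e-statistics thus needs a further condition, such as recurrence. Their identity (1) is unaffected.

### 5.2 What remains open

Theorem 1 leaves a convex minimization over priors on $B$, which we do not solve in closed form in general. Theorem 3 and Corollary 6 are sharp over classes of models, but need not be sharp for a given model. For instance, if $Q=\tilde P$, then $V(\Omega)=V_M$ for every $\Omega$. We have no necessary and sufficient condition for uniqueness in an individual model.

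Our e-statistics are built for a fixed sample size, so they can be multiplied across independent studies. We do not claim that they form a martingale as the sample grows.

## 6. Proofs

We begin with the results on rates and uniqueness. The proof of the main theorem, in Section 6.4, is independent of them.

### 6.1 Proofs of Theorems 3 and 5

**Lemma 1.** *Let $q\ll p$ be probability measures and $L=dq/dp$. Let $\varphi\ge0$ be such that $a=\int\varphi^2dq$ and $b=\int\varphi^2dp$ are finite. Then*
$$\psi(a,b)\le9\iint(1+\ln^+L(z))\,(\varphi(z)-\varphi(z'))^2\,dq(z)\,dp(z').$$

*Proof.* If $b=0$, then $a=0$ and the claim is trivial. Otherwise put $\eta=(\varphi-\sqrt b)^2$. The triangle inequality in $L^2(p)$ gives $\eta(z)\le\int(\varphi(z)-\varphi(z'))^2dp(z')$. So it suffices to show that $\psi(a,b)\le9\int(1+\ln^+L)\eta\,dq$.

The triangle inequality in $L^2(q)$ and the positivity of $\varphi$ give, respectively,
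$$a':=\int\eta\,dq\ge(\sqrt a-\sqrt b)^2,\qquad b':=\int\eta\,dp\le2b.$$
Let $t=\sqrt{a/b}$. If $t\le4$, the inequality $\ln t\le t-1$ yields
$$\psi(a,b)\le b(2t^3-3t^2+1)=(2t+1)(\sqrt a-\sqrt b)^2\le9a'.$$
If $t>4$, then $a'\ge9a/16$. Hence $b'>0$ and $a'/b'\ge9t^2/32\ge t$. The log-sum inequality gives
$$\int\eta\ln^+L\,dq\ge a'\ln\frac{a'}{b'}\ge\frac9{32}\,a\ln\frac ab\ge\frac9{32}\,\psi(a,b).\qquad\square$$

*Proof of Theorem 3.* Let $0\le\varphi\in L^2(\rho)$, and put $\Pi=\varphi^2\cdot\rho$ and $\mu=\rho\otimes Q^M$. By right invariance of $\rho$, the measures $\Pi Q$ and $\Pi\tilde P$ have $\mu$-densities
$$a(h,m)=\mathbf E[\varphi^2(hH^{-1})\mid M=m],\qquad b(h,m)=\mathbf E[\varphi^2(hH'^{-1})\mid M=m].$$
For almost every $(h,m)$, apply Lemma 1 to the two conditional laws of $H$ and the function $z\mapsto\varphi(hz^{-1})$. Integrating and substituting $h=gH$, we obtain
$$\int\psi(a,b)\,d\mu\le9\,\mathbf E\Big[(1+\ln^+L)\int\big(\varphi(hH^{-1})-\varphi(hH'^{-1})\big)^2d\rho(h)\Big]=9\,\mathcal E(\varphi). \tag{9}$$
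If $\Pi$ is a probability measure, the left side equals $\mathrm{KL}(\Pi Q,\Pi P)-V_M$ by (3). Taking the infimum over $\varphi$ vanishing off $\Omega$ proves the theorem. $\square$

*Proof of Theorem 5.* Put $F=T/T^M$, which is defined $\mu$-almost everywhere. For every $g$,
$$\mathbf E_{\tilde P_g}[F]\le1,\qquad \mathbf E_{Q_g}[\ln F]\ge0.$$
By (5) and the hypothesis on $T$, the expectations $\mathbf E_{Q_g}|\ln F|$ are bounded in $g$. We may therefore integrate both inequalities against $\varphi_j^2\cdot\rho$. With $a_j,b_j$ the corresponding densities from the previous proof, this gives
$$\int\big(a_j\ln F-b_j(F-1)\big)\,d\mu\ge0.$$
Now $\psi(a,bF)=\psi(a,b)-a\ln F+b(F-1)$. Together with (9), this shows that
$$\int\psi(a_j,b_jF)\,d\mu\le9\,\mathcal E(\varphi_j)\to0.$$
By dominated convergence, $a_j\to1$ and $b_j\to1$ almost everywhere. Fatou's lemma gives $\int\psi(1,F)\,d\mu=0$, so $F=1$ almost everywhere. Every $Q_g$ is absolutely continuous with respect to $\mu$, and the claim follows. $\square$

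### 6.2 Proofs of Proposition 4 and Corollary 6

Write $\Gamma u(g)=\int u(gs)\,d\gamma(s)$. The next lemma holds for Example 1 on any $G$, countable or not.

**Lemma 2.** *For measurable $u:G\to[0,\infty)$, and with $0/0=0$, the function*
$$T_u(h,s)=1+\frac14\,\frac{u(h)-u(hs)}{u(h)+u(hs)}$$
*is an e-statistic in Example 1. Wherever $u(g)>0$,*
$$\mathbf E_{Q_g}[\ln T_u]\ge\frac1{16}\Big(1-\frac{\Gamma u(g)}{u(g)}\Big). \tag{10}$$

*Proof.* Condition on the step $s$ drawn from $\gamma$. The two orientations of the edge give values $1+y/4$ and $1-y/4$ with $|y|\le1$. So the expectation under the null is one.

If $u(g)>0$, then $y=(1-v)/(1+v)$ with $v=u(gs)/u(g)$. We have $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$. The conditional expectation of $\ln T_u$ under the alternative is therefore at least
$$\frac y8-\frac{y^2}{16}=\frac1{16}\Big(1-\frac{4v^2}{(1+v)^2}\Big)\ge\frac{1-v}{16}.$$
Averaging over $s$ gives (10). $\square$

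*Proof of Proposition 4.* Given $M=s\ne1$, the element $HH'^{-1}$ lies in $\{s,s^{-1}\}$ with probability $1/2$ and equals $1$ otherwise. Moreover $1+\ln^+L\le2$. Therefore
$$\mathcal E(\varphi)\le\sum_{g,s}\gamma(s)(\varphi(g)-\varphi(gs))^2=2\langle\varphi,\varphi-\Gamma\varphi\rangle.$$
Let $\Gamma_\Omega$ be the compression of $\Gamma$ to $\ell^2(\Omega)$. It is self-adjoint with nonnegative entries, so its norm is the supremum of $\langle\varphi,\Gamma_\Omega\varphi\rangle$ over nonnegative unit vectors. Hence $\Lambda(\Omega)\le2(1-\|\Gamma_\Omega\|)$.

Take $t>\|\Gamma_\Omega\|$ and a strictly positive $v\in\ell^2(\Omega)$. Put $u=\sum_{j\ge0}t^{-j}\Gamma_\Omega^jv$, extended by zero outside $\Omega$. On $\Omega$ we have $u>0$ and $\Gamma u\le tu$. By (6) and (10), $V(\Omega)\ge(1-t)/16$. Let $t\downarrow\|\Gamma_\Omega\|$ and recall that $V_M=0$. $\square$

*Proof of Corollary 6.* Assume (a), and put $\varphi_j(g)=(1-\ln(1+|g|)/\ln j)^+$. With $t=\min(|g|,|gs|)$,
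$$|\varphi_j(g)-\varphi_j(gs)|\le\frac{|s|\,\mathbb 1\{t<j\}}{(1+t)\ln j}.$$
By right invariance and (a),
$$\mathcal E(\varphi_j)\le\frac{2\int|s|^2d\sigma}{(\ln j)^2}\int_{|g|<j}\frac{d\rho(g)}{(1+|g|)^2}=O\Big(\frac1{\ln j}\Big).$$
Thus $\sigma$ is recurrent, and Theorem 5 gives (b).

Now suppose that (a) fails. Let $\gamma$ be the normalized restriction of $\lambda+\rho$ to the generating neighbourhood, which is a symmetric measure. We use the following known fact. On a group of either class whose growth is not at most quadratic, this walk is transient: $\sum_j\gamma^{*j}(K)<\infty$ for every compact $K$. For finitely generated groups this is Varopoulos' theorem (see Woess, 2000, Theorem 3.24). For connected Lie groups, see Baldi (1981).

Stopping the walk at its first visit to $K$ shows that $\sum_j\Gamma^j\mathbb 1_K\le\sum_j\gamma^{*j}(K^{-1}K)$. Let $v>0$ be a weighted sum of the indicators of countably many compact sets covering $G$. For sufficiently small weights, $u=\sum_j\Gamma^jv$ is bounded. Since $\Gamma u=u-v<u$, Lemma 2 gives $\mathbf E_{Q_g}[\ln T_u]>0$ for every $g$.

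Finally, replace $P,Q$ by the mixtures $\gamma P,\gamma Q$. The new model has densities and a bounded likelihood ratio, so it satisfies Assumption 1. Its measure $\sigma$ has compact support, and $T^M=1$. Its null and alternative distributions are mixtures of the old ones. So $T_u$ is still an e-statistic with positive growth at every $g$, and (b) fails. $\square$

### 6.3 Proof of Theorem 7

Choose a linear map $\Theta:\mathbb R^d\to\mathbb R^3$ such that $\Theta D$ has a nonsingular covariance matrix. Let $A_0$ be the centred version of $\Theta D\,\mathbb 1\{\|D\|\le t\}$ under $Q^M$. For large $t$, the matrix $\mathbf E[A_0(\Theta D)^\top]$ is invertible. Multiplying $A_0$ by its inverse gives a bounded $A=A(M)\in\mathbb R^3$ with $\mathbf E[A]=0$ and $\mathbf E[\Theta D\,A^\top]=I$.

Put $Y=\Theta H$ and $N=\mathbf E_{\tilde P}[YA^\top]$. Since $M$ has the same law under $Q$ and $\tilde P$,
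$$\mathbf E_Q[A]=\mathbf E_{\tilde P}[A]=0,\qquad\mathbf E_Q[YA^\top]=N+I. \tag{11}$$
For $R\ge1$, define $w(y)=R^2+\|y\|^2$ and $u=\ln w$ on $\mathbb R^3$. The statistic is
$$T=T^M(1+\varepsilon f),\qquad f=\langle A,\nabla u(Y)\rangle-\operatorname{tr}\big((N+\tfrac12I)\nabla^2u(Y)\big), \tag{12}$$
with $R$ and $\varepsilon$ chosen below. Constants $C$ will not depend on $R$ or $g$.

Direct differentiation gives $\Delta u=6/w-4\|y\|^2/w^2\ge2/w$, and $\|\nabla^ku\|\le Cw^{-k/2}$ for $k=1,2,3$. We claim that for all $x,z\in\mathbb R^3$,
$$\|\nabla u(x+z)-\nabla u(x)-\nabla^2u(x)z\|+\|\nabla^2u(x+z)-\nabla^2u(x)\|\le\frac{C(1+\|z\|^2)}{R\,w(x)}. \tag{13}$$
If $\|z\|\le\sqrt{w(x)}/2$, then $w\ge w(x)/4$ on the segment from $x$ to $x+z$, because $\sqrt w$ is 1-Lipschitz. Taylor's theorem and $\sqrt{w(x)}\ge R$ give (13). Otherwise the left side is at most $C/R+C\|z\|/w(x)$, and (13) follows from $1\le4\|z\|^2/w(x)$ and $1\le2\|z\|/R$.

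Fix $g$ and put $x=\Theta g$. Translation by $g$ replaces $Y$ by $x+Y$ and leaves $A$ unchanged. By (11), (13) and the moment assumptions,
$$\big|\mathbf E_{Q_g}[f]-\tfrac12\Delta u(x)\big|+\big|\mathbf E_{\tilde P_g}[f]+\tfrac12\Delta u(x)\big|\le\frac{C}{R\,w(x)}.$$
Fix $R$ so large that the right side is at most $1/(2w(x))$. Then $\mathbf E_{\tilde P_g}[f]\le0$ and $\mathbf E_{Q_g}[f]\ge1/(2w(x))$.

Next, $f^2\le C/w(Y)$, so $f$ is bounded. The inequality $w(x)\le2w(x+z)(1+\|z\|^2)$ gives $\mathbf E_{Q_g}[f^2]\le C/w(x)$. For small $\varepsilon>0$ we therefore have $|\varepsilon f|\le1/2$ and, for all $g$,
$$\mathbf E_{P_g}[T]=1+\varepsilon\,\mathbf E_{\tilde P_g}[f]\le1,$$
$$\mathbf E_{Q_g}[\ln T]-V_M\ge\varepsilon\,\mathbf E_{Q_g}[f]-\varepsilon^2\,\mathbf E_{Q_g}[f^2]\ge\frac{\varepsilon}{4w(\Theta g)}.\qquad\square$$

### 6.4 Proof of the main theorem, Theorem 1, and of Corollary 2

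One remark is used repeatedly. For $F$ in $\mathcal U$ or in $C(B)$, the map $h\mapsto F(h^{-1}\cdot)$ is norm continuous. Its range is separable because $G$ is. Hence $W$ is measurable, and expectations of such maps are Bochner integrals, which commute with bounded linear functionals.

*Proof of Theorem 1.* For bounded measurable $f$ on $G\times\mathcal M$, define
$$J(f)=\inf_g\mathbf E_{Q_g}[f]-\sup_g\mathbf E_{P_g}[e^f-1].$$
We first show that $V\le\sup_fJ(f)$. We then smooth $f$ and transport it to $\mathcal M\times B$, which bounds $J(f)$ by every reduced divergence. The last step proves attainment.

**Step 1: $V\le\sup_fJ(f)$.** Fix $c>0$ and $\varepsilon\in(0,1)$. The ball $\{|f|\le c\}$ in $L^\infty(\lambda\otimes\beta)$ is convex and weak-\* compact. The payoff
$$\mathbf E_{\Pi_1Q}[f]-\mathbf E_{\Pi_0P}[e^f-1]$$
is affine in $(\Pi_0,\Pi_1)$. It is concave and weak-\* upper semicontinuous in $f$, because $\mathbf E[e^f]=\sup_k\mathbf E[e^k(1+f-k)]$ over bounded $k$. Under these conditions the minimax theorem (Fan, 1953) gives
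$$\max_{|f|\le c}J(f)=\inf_{\Pi_0,\Pi_1}\ \max_{|f|\le c}\big\{\mathbf E_{\Pi_1Q}[f]-\mathbf E_{\Pi_0P}[e^f-1]\big\}. \tag{14}$$

Given the priors, let $\ell$ be the density of $\Pi_1Q$ with respect to $(1-\varepsilon)\Pi_0P+\varepsilon\Pi_1P$. The latter is a mixture of null distributions, so $\mathbf E_{\Pi_1Q}[\ln\ell]\ge V$. Let $f$ be $\ln((1-\varepsilon)\ell)$ clipped to $[-c,c]$. Then
$$\mathbf E_{\Pi_0P}[e^f]\le1+e^{-c},\qquad f\ge\ln\ell+\ln(1-\varepsilon)-(\ln\ell-c)^+.$$

Almost surely under $\Pi_1Q$, we have $\ell\le\varepsilon^{-1}d(\Pi_1Q)/d(\Pi_1P)$. The measures $\Pi_1Q$ and $\Pi_1P$ arise from $Q$ and $P$ through the same Markov kernel. Information processing for the convex function $t\mapsto t(\ln t-\ln\varepsilon-c)^+$ gives
$$\mathbf E_{\Pi_1Q}\big[(\ln\ell-c)^+\big]\le\mathbf E_Q\Big[\Big(\ln\frac{dQ}{dP}-\ln\varepsilon-c\Big)^+\Big]=:\tau(c,\varepsilon).$$
This bound does not depend on the priors, and it tends to zero as $c\to\infty$. So (14) is at least $V+\ln(1-\varepsilon)-\tau(c,\varepsilon)-e^{-c}$. Letting $c\to\infty$ and then $\varepsilon\to0$ proves the claim.

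The function $e^f/\sup_g\mathbf E_{P_g}[e^f]$ is an e-statistic. Its worst-case growth is at least $J(f)$, since $\ln t\le t-1$. Together with (6), this proves the first equality of the theorem.

**Step 2: smoothing.** Call $f$ *regular* if $f(h,m)=F_m(h^{-1})$, where $m\mapsto F_m\in\mathcal U$ is measurable and takes finitely many values. We show that restricting to regular functions does not change $\sup_fJ(f)$.

Take probability densities $\kappa_j$ with respect to $\lambda$ whose supports shrink to $1$. Take also refining finite partitions of $\mathcal M$ that generate its $\sigma$-algebra. Let $S_j$ be the Markov kernel that sends $(h,m)$ to $(hk,m')$, where $k\sim\kappa_j$ and $m'$ is drawn independently from $\beta$ conditioned on the cell of $m$. On cells of measure zero, draw $m'$ from $\beta$.

The kernel $S_j$ commutes with the action of $G$. Moreover $QS_j\to Q$ and $PS_j\to P$ in total variation. For densities of product form this follows from continuity of translation in $L^1$ and martingale convergence. It extends to all densities because products span a dense subspace and the $S_j$ are contractions.

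Put $f_j=S_jf$. By Jensen's inequality, uniformly in $g$,
$$\mathbf E_{Q_g}[f_j]=\mathbf E_{Q_g}[f]+o(1),\qquad\mathbf E_{P_g}[e^{f_j}]\le\mathbf E_{P_g}[S_je^f]=\mathbf E_{P_g}[e^f]+o(1).$$
Thus $\liminf_jJ(f_j)\ge J(f)$. Each $f_j$ is regular: the function $F_m(u)=f_j(u^{-1},m)$ depends on $m$ only through its cell, and left invariance of $\lambda$ gives
$$\sup_u|F_m(ku)-F_m(u)|\le\|f\|_\infty\,\|\kappa_j(k\,\cdot)-\kappa_j\|_{L^1(\lambda)}\to0\quad\text{as }k\to1.$$

**Step 3: transport to $B$.** Let $f$ be regular, and define
$$v_i(h,m,b)=\Phi_i[F_m(h^{-1}\cdot)](b),\qquad w_i(m,b)=\Phi_i[F_m](b).$$
For fixed $i$ and $b$, the functional $F\mapsto\Phi_i[F](b)$ is a mean, and it commutes with expectations by the opening remark. Since $F_M(H^{-1}u)=f(u^{-1}H,M)$,
$$\mathbf E_Q[v_i(H,M,b)]=\Phi_i\big[u\mapsto\mathbf E_{Q_{u^{-1}}}[f]\big](b)\ge\inf_g\mathbf E_{Q_g}[f].$$
Jensen's inequality holds for means, by the tangent line argument. Therefore
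$$\mathbf E_P\big[e^{v_i(H,M,b)}\big]\le\Phi_i\big[u\mapsto\mathbf E_{P_{u^{-1}}}[e^f]\big](b)\le\sup_g\mathbf E_{P_g}[e^f].$$

Both $v_i$ and $w_i$ are bounded by $\|f\|_\infty$. By (4), $v_i(h,m,b)-w_i(m,h^{-1}b)\to0$ pointwise. Integrate the two inequalities above against arbitrary $\nu_1$ and $\nu_0$, respectively. Dominated convergence and (2) give
$$J(f)\le\liminf_i\big\{\mathbf E_{Q^{\nu_1}}[w_i]-\mathbf E_{P^{\nu_0}}[e^{w_i}-1]\big\}\le\mathrm{KL}(Q^{\nu_1},P^{\nu_0}).$$
With Steps 1 and 2 and with (7), this proves that $V=\inf_{\nu_0,\nu_1}\mathrm{KL}(Q^{\nu_1},P^{\nu_0})$.

**Step 4: attainment.** Consider the functions $w(m,b)=\sum_j\mathbb 1_{E_j}(m)\,c_j(b)$, where $(E_j)$ is a finite measurable partition of $\mathcal M$ and $c_j\in C(B)$. They are dense in $L^1$ of every finite measure on $\mathcal M\times B$, and they are stable under clipping. So the supremum in (2) may be restricted to them.

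For such $w$, the opening remark shows that $\mathbf E_Q[w(M,H^{-1}b)]$ and $\mathbf E_P[e^{w(M,H^{-1}b)}]$ are continuous in $b$. Hence $\mathrm{KL}(Q^{\nu_1},P^{\nu_0})$ is a supremum of weak-\* continuous functions of $(\nu_0,\nu_1)$. It is lower semicontinuous on a compact set and attains its minimum. $\square$

*Proof of Corollary 2.* The statistic $T^M$ has constant growth $V_M$. By Theorem 1, it is GROW exactly when $\mathrm{KL}(Q^{\nu_1},P^{\nu_0})=V_M$ for some pair of priors. Part (b) now follows from (3).

For (a), write $\bar Q=Q^{\nu_1}$ and $\bar P=P^{\nu_0}$, and fix $g$. Let $Q'$ and $P'$ be the laws of $W$ under $Q_g\otimes\nu_1$ and $P_g\otimes\nu_1$. These equal $Q^{g^{-1}\nu_1}$ and $P^{g^{-1}\nu_1}$, so their mixtures with $\bar Q$ and $\bar P$ are feasible in the minimization. Also $\mathrm{KL}(Q',P')\le\mathrm{KL}(Q,P)$. By the assumption on null sets, both are equivalent to $\bar Q$. They thus have $\bar P$-densities $q',p'$ that vanish on $\{r=0\}$.

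Minimality against the pair $(\bar Q,(1-t)\bar P+tP')$ gives
$$\mathbf E_{\bar Q}\big[t^{-1}\ln(1+t(p'-1))\big]\le0\qquad(0<t\le1/2).$$
The integrand is bounded below and increases to $p'-1$ as $t\downarrow0$. Therefore
$$\mathbf E_{P_g}[T^*]=\mathbf E_{P'}[r]=\mathbf E_{\bar Q}[p']\le1.$$

Now fix $\varepsilon\in(0,1)$ and consider
$$t\mapsto\psi\big(r+t(q'-r),\,1+\varepsilon t(p'-1)\big),\qquad 0\le t\le1.$$
This function is convex. Its $\bar P$-integral is minimal at $t=0$, and at $t=1$ it is at most $\mathrm{KL}(Q',P')-\ln\varepsilon<\infty$. Monotone convergence of the difference quotients shows that the derivative at zero is integrable and that
$$0\le\int(q'-r)\ln r\,d\bar P+\varepsilon\int(1-r)(p'-1)\,d\bar P.$$
Here the first integrand is read as zero on $\{r=0\}$. The second integral equals $1-\mathbf E_{P'}[r]$, which is finite. Letting $\varepsilon\downarrow0$ gives $\mathbf E_{Q'}[\ln r]\ge\int r\ln r\,d\bar P=V$. By Jensen's inequality,
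$$\mathbf E_{Q_g}[\ln T^*]\ge\mathbf E_{Q'}[\ln r]\ge V.$$
Since $g$ was arbitrary, $T^*$ is an e-statistic, and it is GROW by (6). $\square$

## References

Anantharaman-Delaroche, C. (2002). Amenability and exactness for dynamical systems and their C\*-algebras. *Trans. Amer. Math. Soc.* 354, 4153–4178.

Baldi, P. (1981). Caractérisation des groupes de Lie connexes récurrents. *Ann. Inst. H. Poincaré B* 17, 281–308.

Blyth, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* 22, 22–42.

Bondar, J. V. (1976). Borel cross-sections and maximal invariants. *Ann. Statist.* 4, 866–877.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Eaton, M. L. (1992). A statistical diptych: admissible inferences—recurrence of symmetric Markov chains. *Ann. Statist.* 20, 1147–1179.

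Fan, K. (1953). Minimax theorems. *Proc. Natl. Acad. Sci. USA* 39, 42–47.

Furstenberg, H. (1973). Boundary theory and stochastic processes on homogeneous spaces. *Proc. Sympos. Pure Math.* 26, 193–229.

Giri, N., Kiefer, J. and Stein, C. (1963). Minimax character of Hotelling's $T^2$ test in the simplest case. *Ann. Math. Statist.* 34, 1524–1535.

Glasner, S. (1976). *Proximal Flows.* Lecture Notes in Mathematics 517. Springer.

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *J. R. Stat. Soc. B* 86, 1091–1128.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp.* 1, 361–379.

Kagan, A. M., Linnik, Yu. V. and Rao, C. R. (1965). On a characterization of the normal law based on a property of the sample average. *Sankhyā A* 27, 405–406.

Lehmann, E. L. and Stein, C. (1953). The admissibility of certain invariant statistical tests involving a translation parameter. *Ann. Math. Statist.* 24, 473–479.

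Lindon, M. (2026). Anytime-valid inference in linear models with clustered outcomes: exact multivariate tests and cluster-robust confidence sequences. arXiv:2610.25613.

Pérez-Ortiz, M. F., Lardy, T., de Heide, R. and Grünwald, P. D. (2024). E-statistics, group invariance and anytime-valid testing. *Ann. Statist.* 52, 1410–1432. arXiv:2208.07610.

Portnoy, S. and Stein, C. (1971). Inadmissibility of the best invariant test in three or more dimensions. *Ann. Math. Statist.* 42, 799–801.

Ram, A., Larsson, M., Ruf, J. and Ramdas, A. (2026). Strong duality for the GROW criterion. arXiv:2606.24768.

Sayag, E. (2023). Ultralimits, amenable actions and entropy. Preprint.

Sayag, E. and Shalom, Y. (2022). Entropy, ultralimits and the Poisson boundary. arXiv:2202.06607.

Woess, W. (2000). *Random Walks on Infinite Graphs and Groups.* Cambridge University Press.
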